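# A Dichotomy Theorem for Learning Quantified Formulas over Infinite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learnability of quantified conjunctions of basic relations whose variables range over an infinite set, such as the rationals or the random graph. The basis may be any set of relations definable in a homogeneous Ramsey structure of finite signature. We prove a *dichotomy theorem*: the formulas are either learnable in polynomial time from equivalence queries, or not PAC-predictable unless juntas are learnable in fixed-parameter time. The first case is characterized by a quasi-edge polymorphism. In that case the quantifiers can be eliminated in favour of polynomial congruences of bounded degree, so a single algorithm, which knows neither the domain nor the basis, learns every learnable class. We also show that the classification fails if membership queries are allowed or if the Ramsey property is dropped.

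**Keywords:** computational learning theory, quantified formulas, dichotomy theorems, homogeneous structures

## 1. Introduction

Dalmau (1999) proved that the quantified conjunctions over a finite boolean basis are either learnable from equivalence queries or cryptographically hard to predict. Extending this to finite domains took two decades. Successively larger learnable classes were found by Dalmau & Jeavons (2003), by Bulatov, Chen, & Dalmau (2007), and by Idziak et al. (2010), who covered all bases with an *edge polymorphism*. Chen & Valeriote (2019), using a theorem of Barto (2018), showed that all other finite bases are hard.

Many constraint formalisms, including those for temporal and spatial reasoning, have infinite domains. They are usually modelled by relations definable in a homogeneous structure $H$. In this paper we classify their learning problems whenever $H$ has the Ramsey property. This covers every basis, finite or infinite, definable over a finite set, a pure set, the rational order, the rational intervals, the random graph and hypergraphs, or the random partial order.

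**Example 1.** Colour $\mathbb Q$ with $0$ and $1$ so that both colours are dense. Let $S$ consist of $x<y$, "$x$ has colour 1", and "the colours of $x,y,z$ have even sum". Strict inequalities leave the colours of quantified variables free. So every existentially quantified conjunction over $S$ is equivalent to a conjunction of equalities, strict inequalities and linear equations in the colours. These are learnable.

Now replace $<$ by $\le$. We can then say that there are $y_i\in[x_i,x_i']$, for $1\le i\le k$, whose colours have odd sum. When all $x_i$ have colour 0 and $x_i\le x_i'$, this means $x_1<x_1'\vee\dots\vee x_k<x_k'$. Learning becomes as hard as learning CNF formulas.

Our main result says that this example shows the only obstacle. Define the *width* of a class of formulas as the supremum of the lengths of the disjunctions that it can simulate.

- If the width $\kappa$ is finite, every formula is equivalent to a system of congruences of bounded degree in the atomic facts about its free variables. The class is learnable in polynomial time, and its query complexity is $\Theta(n^\kappa)$.
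- If the width is infinite, a polynomial-time predictor would predict $k$-juntas with an exponent independent of $k$.

We know of no earlier classification of this kind over an infinite domain. The closest positive result is that a quasi near-unanimity polymorphism makes every definable relation a conjunction of relations of bounded arity (Bodirsky & Chen, 2007). This does not cover the first basis of Example 1. The corresponding dichotomy for satisfiability, the Bodirsky–Pinsker conjecture, is open (see Pinsker et al., 2025).

Our negative result differs from those of Dalmau and of Chen and Valeriote. It rests on the hardness of juntas, and it does not allow membership queries. The second difference is unavoidable. Dalmau suggested that membership queries matter only for bases of unbounded arity, but we exhibit one binary relation on rational intervals for which they do matter.

The Ramsey property is a real restriction (Bodirsky, Hubička, & Konečný, 2026), and we show that it cannot be omitted. We leave open whether it can be replaced by finite boundedness, that is, by requiring $H$ to be described by finitely many forbidden substructures.

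The main step, Theorem 11, involves no learning. It extends Dalmau's elimination of quantifiers in favour of bounded clauses or linear equations.

## 2. Definitions and notation

### 2.1. Learning models

The target is a formula of size at most $s$ with free variables among $x_1,\dots,x_n$. Examples are tuples in $H^n$, presented by their diagrams (Section 2.2).

An *equivalence query* submits a hypothesis that can be evaluated in polynomial time. The answer is either a confirmation or an example on which the hypothesis is wrong. A *membership query* asks for the label of an example. A class is *polynomially learnable* from a given kind of queries if the target can be identified exactly in time polynomial in $n$ and $s$.

A class is *polynomially predictable* if, under every distribution, an algorithm that draws labelled examples can guess the label of a fresh one with error at most $\epsilon$, in time polynomial in $n$, $s$ and $1/\epsilon$. No membership queries are allowed here. Learnability from equivalence queries implies predictability (Angluin, 1988).

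A *$k$-junta* is a function on $\{0,1\}^N$ that depends on at most $k$ variables. The *junta assumption* says that there is no constant $c$ such that, for every fixed $k$, the $k$-juntas are predictable in time $O((N/\epsilon)^c)$. The known algorithms take time $N^{\Omega(k)}$, even under the uniform distribution (Mossel, O'Donnell, & Servedio, 2004; Valiant, 2015).

### 2.2. Logical preliminaries

Write $[n]=\{1,\dots,n\}$, and write $t|I$ and $R|I$ for projections. Operations act on tuples coordinatewise.

Throughout, $H$ is a *finitely homogeneous* structure with at least two elements. This means that it is finite or countable, has a finite relational signature, and every isomorphism between its finite substructures extends to an automorphism. Let $r\ge2$ bound the arities in the signature.

The *diagram* $\delta(t)$ of $t\in H^n$ is the string of $O(n^r)$ truth values of all atomic formulas on $t$, including equalities. Two tuples have the same diagram exactly when they lie in the same orbit of $\mathrm{Aut}(H)$. By a *relation* we mean a first-order definable one, or equivalently a union of orbits. There are finitely many of each arity.

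An embedding $\iota:H\to H$ agrees with an automorphism on each finite set. So if $\iota$ fixes a tuple $c$, it preserves and reflects every property definable with the parameters $c$.

The structure $H$ is *Ramsey* if the following holds for all finite substructures $A,B$: for every finite colouring of the embeddings of $A$ in $H$, there is a copy of $B$ in which all embeddings of $A$ have the same colour. Equivalently, $\mathrm{Aut}(H)$ is extremely amenable (Kechris, Pestov, & Todorčević, 2005). The structures listed in the introduction are Ramsey after adding a suitable linear order.

A *basis* is a set $S$ of relations. The class $\exists$-Formula$(S)$ is built from $S$ and equality by conjunction and existential quantification. The class $\exists\forall$-Formula$(S)$ also allows universal quantification. We write $\mathcal F$ for either class and $\mathcal R$ for the set of relations it defines. A *polymorphism* is an operation on $H$ that preserves all relations in $\mathcal R$. For $\exists$-Formula$(S)$ it suffices to preserve those in $S$.

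Suppose that the coordinates of a relation are divided into $k$ blocks, and that two tuples $a_i^0,a_i^1$ are given for block $i$. For $U\subseteq[k]$, let $a[U]$ be the tuple with $a_i^1$ in the blocks $i\in U$ and $a_i^0$ in the others.

**Definition 2.** A *$k$-clause* is a relation $Q\in\mathcal R$, together with such blocks and tuples, for which $a[U]\in Q$ exactly when $U\ne\emptyset$. The *width* of $\mathcal F$ is the supremum of the $k$ for which a $k$-clause exists.

Equality gives a 1-clause. Merging two blocks turns a $k$-clause into a $(k-1)$-clause.

**Definition 3.** Let $k\ge2$. An operation $e(x_0,\dots,x_k)$ is a *quasi $k$-edge operation* if there is an embedding $\iota:H\to H$ such that, for all $x,y$,
$$e(y,y,x,x,\dots,x)=e(y,x,y,x,\dots,x)=\iota x,$$
and $e(x,\dots,x,y,x,\dots,x)=\iota x$ whenever the single $y$ is in one of the positions $3,\dots,k$.

When $\iota$ is the identity, these are the edge operations of Berman et al. (2010). We use two known results.

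**Lemma 4** (Bodirsky, Pinsker, & Tsankov, 2013; Bodirsky & Pinsker, 2021). *Let $H$ be Ramsey, and let $G$ be the group of automorphisms that fix a finite tuple $c$.*

(a) *$G$ is extremely amenable. In particular, if an equivalence relation on a subset of $H$ is definable from $c$ and has finitely many classes, then $G$ fixes each class.*

(b) *For every $f:H^3\to H$ there is $f':H^3\to H$ with two properties. On each finite set, $f'$ agrees with a map $\beta f(\alpha_1x,\alpha_2y,\alpha_3z)$, where $\beta,\alpha_i\in G$. For tuples $x,y,z$ of equal length, the $G$-orbit of $f'(x,y,z)$ depends only on the $G$-orbits of $x$, $y$ and $z$.*

**Lemma 5** (Macpherson, 1991). *No infinite group is interpretable, even with parameters, in a finitely homogeneous structure.*

## 3. The dichotomy theorem

A *$d$-system* is a conjunction of congruences $q(\delta(x_1,\dots,x_n))\equiv0\pmod p$. Each $q$ is a polynomial of degree at most $d$, and each modulus $p$ is a prime at most $d$.

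**Theorem 6 (Dichotomy Theorem).** *Let $H$ be a finitely homogeneous Ramsey structure, and let $S$ be any basis. Let $\mathcal F$ be $\exists$-Formula$(S)$ or $\exists\forall$-Formula$(S)$, and let $\kappa$ be its width. Then $\kappa$ is finite if and only if there is a quasi-edge polymorphism.*

(a) *If $\kappa$ is finite, there is $d$ such that every formula in $\mathcal F$ is equivalent to a $d$-system. The class is polynomially learnable from equivalence queries, by an algorithm that does not depend on $H$ or $S$. If running time is ignored, the optimal number of equivalence queries is $\Theta(n^\kappa)$.*

(b) *If $\kappa$ is infinite, no polynomial in $n$ bounds the number of equivalence queries needed. Under the junta assumption, $\mathcal F$ is not polynomially predictable.*

The proof goes as follows. Section 3.1.1 obtains a quasi-edge polymorphism from finite width. Section 3.1.2 shows that a tuple rejected for no local reason is rejected by an equation in a finite abelian group. Section 3.1.3 bounds the degree of such equations over finite sets, and Section 3.1.4 transfers the bound to $H$. Sections 3.2 and 3.3 contain the learning results, and Section 3.4 the two counterexamples.

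### 3.1. Results in logic

#### 3.1.1. An algebraic characterization of width

For finite domains the next lemma is the equivalence of cube and edge terms (Berman et al., 2010). Our operations need not be idempotent, so we give a full proof.

**Lemma 7.** *For $k\ge2$, the width is less than $k$ if and only if there is a quasi $k$-edge polymorphism. In that case the following* edge rule *holds for every $Q\in\mathcal R$ and every choice of $k$ blocks and tuples:*
$$a[\{1,2\}],\ a[\{1\}],\dots,a[\{k\}]\in Q\quad\Longrightarrow\quad a[\emptyset]\in Q .$$

**Proof:** Let $\Delta$ be a family of nonempty subsets of $[k]$ that contains the singletons. Call $\mathcal R$ *$\Delta$-closed* if, for all $Q\in\mathcal R$ and all blocks and tuples, $a[U]\in Q$ for every $U\in\Delta$ implies $a[\emptyset]\in Q$.

Let $\pi_i(x,y)\in H^\Delta$ have entry $y$ at the sets containing $i$ and entry $x$ elsewhere. A *$\Delta$-operation* is a polymorphism $f:H^\Delta\to H$ such that $f(\pi_i(x,y))=\iota x$ for all $i,x,y$, where $\iota$ is an embedding.

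We first show that $\mathcal R$ is $\Delta$-closed exactly when a $\Delta$-operation exists. Such an operation maps $(a[U])_{U\in\Delta}$ to $\iota a[\emptyset]$, which gives one direction.

Conversely, let $E\subseteq H$ be finite, and regard maps $E^\Delta\to H$ as tuples. Let $Q$ be the least relation in $\mathcal R$ that contains the coordinate projections. Every member of $Q$ preserves $\mathcal R$ on $E$, because each instance of this requirement defines a relation in $\mathcal R$ containing the projections.

Let block $i$ list the coordinates $\pi_i(x,y)$ with $x,y\in E$, repeating coordinates where necessary. Let $a_i^0$ list the corresponding $x$ and let $a_i^1$ list the corresponding $y$. On these blocks the projection indexed by $U$ is $a[U]$. By $\Delta$-closure, some $f_E\in Q$ satisfies $f_E(\pi_i(x,y))=x$ for all $i$ and all $x,y\in E$.

There are finitely many orbits of each arity. König's lemma therefore gives $f:H^\Delta\to H$ that agrees on each finite set with some $\alpha f_E$, where $\alpha\in\mathrm{Aut}(H)$. This $f$ is a $\Delta$-operation.

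Width less than $k$ means closure for the family of all nonempty sets. A quasi $k$-edge polymorphism is a $\Delta$-operation for $\{\{1,2\},\{1\},\dots,\{k\}\}$. Closure for the smaller family implies closure for the larger one. For the converse we remove sets one at a time.

Suppose that $\mathcal R$ is $\Delta$-closed and that $\Delta$ is closed under nonempty subsets. Let $W$ be maximal in $\Delta$, and let $i,j\in W$ be distinct. Assume either that $|W|\ge3$, or that $W=\{i,j\}$ and $\{i,l\}\in\Delta$ for some $l\notin W$. We claim that $\mathcal R$ is closed for $\Delta'=\Delta\setminus\{W\}$.

Let $a[U]\in Q$ for all $U\in\Delta'$, and let $f$ be a $\Delta$-operation. Every map $\sigma:\Delta\to\Delta'$ gives a tuple
$$f_\sigma=f\big((a[\sigma U])_{U\in\Delta}\big)\in Q.$$
We use only maps for which $i\in\sigma U$ exactly when $i\in U\ne W$. Block $i$ of $f_\sigma$ is then a fixed tuple, which we call $b_i^1$. For all other pairs $(m,\varepsilon)$ put $b_m^\varepsilon=\iota a_m^\varepsilon$.

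If $V\in\Delta$ and $i\notin V$, then $b[V]=\iota a[V]\in Q$. If $i\in V\in\Delta$, then $b[V]=f_\sigma$ for the following $\sigma$.

| Case | $\sigma U$ for $i\notin U$ | $\sigma U$ for $i\in U\ne W$ | $\sigma W$ |
|---|---|---|---|
| $V=\{i\}$ | $U$ | $U$ | $W\setminus\{i\}$ |
| $V\ne\{i\},W$ | $V\setminus\{i\}$ | $V$ | $V\setminus\{i\}$ |
| $V=W\ne\{i,j\}$ | $W\setminus\{i\}$ | $W\setminus\{j\}$ | $W\setminus\{i,j\}$ |
| $V=W=\{i,j\}$ | $\{j\}$ | $\{i,l\}$ | $\{l\}$ |

Indeed, outside block $i$ every argument of $f$ is constant or has the form $\pi_m(x,y)$, so the identities determine its value. By $\Delta$-closure, $b[\emptyset]=\iota a[\emptyset]\in Q$. Hence $a[\emptyset]\in Q$, which proves the claim.

Now remove the sets of size at least three, largest first. Then remove the pairs that avoid 1, and finally the pairs $\{1,j\}$ with $j>2$. □

#### 3.1.2. Critical tuples

Call $t\notin R$ *critical* for $R$ if, for each coordinate, some tuple of $R$ differs from $t$ in that coordinate only. This is the compatibility condition of Dalmau (1999). Kearnes & Szendrei (2012) found abelian structure in the corresponding relations over finite algebras. Here the group must also be shown to be definable and finite.

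**Lemma 8.** *Let $H$ be Ramsey, and let $e$ be a quasi $k$-edge polymorphism. Let $t=(c,z^*)$ be critical for $R\in\mathcal R$, where $c$ has length $k-1$ and $z^*$ has length at least $k$. Let $G$ be the stabilizer of $c$. Then there are a $G$-invariant set $Z$ of tuples, a finite abelian group $M$, a $G$-invariant map $h:Z\to M$, and an operation $f:H^3\to H$ preserving $Z$, such that:*

(i) *$h(f(x,y,z))=h(x)-h(y)+h(z)$ for all $x,y,z\in Z$;*

(ii) *if $(c,z)\in R$, then $z\in Z$ and $h(z)=0$;*

(iii) *$z^*\in Z$ and $h(z^*)\ne0$.*

**Proof:** We may enlarge $R$ to a maximal relation of $\mathcal R$ that omits $t$. After composing $e$ with an automorphism, we may assume that $\iota c=c$. Write $c=(a,y^*)$ with $a\in H$, and put
$$f(u,v,w)=e(v,u,w,w,\dots,w).$$
Note that $f(v,v,w)=\iota w$.

*Step 1: the map $h$.* The formula
$$\exists x'\,\exists z'\ \ R(x,y,z')\wedge R(x',y,z')\wedge R(x',y,z)$$
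defines a relation that contains $R$. It omits $t$. Otherwise the edge rule, with the blocks $x$, $z$ and the $k-2$ single coordinates of $y$, would put $t$ in $R$. By maximality, the formula defines $R$.

So the relation $\rho(x,z)=R(x,y^*,z)$ is a union of rectangles with pairwise disjoint sides. Having a common $\rho$-partner is thus an equivalence relation on the elements $x$ that have a partner. If $z$ has a partner, its partners form one class, which we call $h(z)$.

Since $e$ preserves $\rho$, it acts on the classes and commutes with $h$. The map $\iota$ is injective on classes. Let $0$ denote the class of $a$. By criticality, $0$ and $h(z^*)$ are defined and distinct.

*Step 2: the set $M$.* Write $z\sim_i z'$ if the two tuples agree outside coordinate $i$. For classes $u,v$, write $u\mathrel\mu v$ if there are $z$ and $z^i\sim_i z$, for $i\in[k]$, with $h(z)=v$ and all $h(z^i)=u$. The relation $\mu$ is reflexive, definable from $c$, and preserved by $e$. Criticality gives $0\mathrel\mu h(z^*)$.

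For such witnesses, the identities in positions $3,\dots,k$ give
$$e(z,z^1,z,z,\dots,z)=e(z,z^1,z,z^3,\dots,z^k).$$
Applying $h$, we obtain
$$u\mathrel\mu v\quad\Longrightarrow\quad f(u,v,v)=e(v,u,v,u,\dots,u)=\iota u.\tag{1}$$

If $u\mathrel\mu v$, applying $f$ to the pairs $(u,u),(u,v),(v,v)$ gives $\iota v\mathrel\mu\iota u$. If also $v\mathrel\mu w$, applying $f$ to $(u,v),(v,v),(v,w)$ gives $\iota u\mathrel\mu\iota w$. Since $\iota$ reflects $\mu$, the relation $\mu$ is an equivalence.

Let $M$ be the $\mu$-class of $0$, and let $Z=h^{-1}(M)$. Both are definable from $c$. Both are preserved by $e$, because $\iota0=0$. Statements (ii) and (iii) now hold.

*Step 3: changing one coordinate.* We claim that
$$\text{for all }z\in Z,\ u\in M,\ i\in[k]\text{ there is }z'\sim_i z\text{ with }h(z')=u.\tag{2}$$
Let $v=h(z)$, and take $x'\sim_i x$ with $h(x')=u$ and $h(x)=v$. Then $f(x',x,z)\sim_i\iota z$, and by (1) this tuple has $h$-value $\iota u$. So the definable property in (2) holds for $\iota z$ and $\iota u$, and hence for $z$ and $u$.

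It follows that on $M$ the value $e(u_0,\dots,u_k)$ does not depend on $u_3,\dots,u_k$. To see this, fix $z\in Z$. Choose $z_j$ with $h(z_j)=u_j$, taking $z_j\sim_1z$ for $j\le2$ and $z_j\sim_jz$ for $j\ge3$. The identities give $e(z_0,\dots,z_k)=e(z_0,z_1,z_2,z,\dots,z)$. Now apply $h$.

*Step 4: the group.* For $u,v,w,s\in M$, let $T(u,v,w,s)$ say that there are elements $x,x',y,y'$ and a tuple $b$ with
$$h(x,y,b)=v,\quad h(x',y,b)=u,\quad h(x,y',b)=w,\quad h(x',y',b)=s.$$
This relation is definable from $c$ and preserved by $e$.

Apply $e$ to the first three of these tuples, followed by $k-2$ copies of the fourth. The result is $\iota(x',y',b)$. By Step 3,
$$f(u,v,w)=e(v,u,w,s,\dots,s)=\iota s.$$
So $u,v,w$ determine $s$.

Such an $s$ always exists. By (2), choose $z'\sim_1z\sim_2z''$ with $h$-values $u,v,w$ respectively. The tuples
$$f(z,z,z),\quad f(z',z,z),\quad f(z,z,z''),\quad f(z',z,z'')$$
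witness $\exists s\,T(\iota u,\iota v,\iota w,s)$, and $\iota$ reflects this property.

Thus $T$ is the graph of an operation $m$ on $M$, and $f=\iota m$ there. By (1) and the injectivity of $\iota$, we have $m(u,v,v)=m(v,v,u)=u$. Both $f$ and $\iota$ preserve $T$, so both commute with $m$. Cancelling $\iota$ shows that $m$ commutes with itself.

It is standard that such an operation is $u-v+w$ in the abelian group given by $u+w=m(u,0,w)$ (Gumm, 1979). This group is interpretable in $H$ with the parameters $c$, so it is finite by Lemma 5. By Lemma 4(a), $G$ fixes $M$ pointwise, and therefore so does $\iota$. Hence $h$ is $G$-invariant and (i) holds. □

#### 3.1.3. Degree bounds over finite sets

For a finite set $A$, a *polynomial on $A^N$* is a polynomial over $\mathbb F_p$ in the indicators $[x_i=a]$. Substituting a function of $x_i$ for each $x_i$ does not raise the degree.

The next proof combines two classical devices. One is the nilpotence of the augmentation ideal of a $p$-group, which lies behind the polynomial representation of programs over such groups (Barrington, Straubing, & Thérien, 1990). The other is averaging over the cosets of a Sylow subgroup.

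**Lemma 9.** *Let $K\le\mathrm{Sym}(g)^N$, and let $\chi:K\to(\mathbb F_p,+)$ be a nonzero homomorphism. Then $p\le g$, and $\chi$ is the restriction of a polynomial of degree at most $D(g)=(g\cdot g!)^g$.*

**Proof:** Since $p$ divides $|K|$, we have $p\le g$. Let $P$ be a Sylow $p$-subgroup of $K$, and let $B_i$ be its $i$th projection. Since $p^g\nmid g!$, there is a series
$$B_i=B_i^0\trianglerighteq\dots\trianglerighteq B_i^g=1$$
with factors of order $1$ or $p$. Put $B^j=\prod_iB_i^j$ and $P^j=P\cap B^j$.

By downward induction we construct polynomials $F_j$ on $\mathrm{Sym}(g)^N$, of degree at most $(g\cdot g!)^{g-j}$, such that
$$F_j(ux)=\chi(u)+F_j(x)\qquad\text{for all }u\in P^j\text{ and all }x.\tag{3}$$
Start with $F_g=0$, and suppose that $F_{j+1}$ is given.

Write $\bar u$ for the image of $u\in B^j$ in the vector space $B^j/B^{j+1}$. Fix representatives of the right cosets of each $B_i^j$ in $\mathrm{Sym}(g)$. Every $x$ factors coordinatewise as $b$ times a tuple of representatives, with $b\in B^j$. Put $\lambda(x)=\bar b$. Then $\lambda(ux)=\bar u+\lambda(x)$ for $u\in B^j$.

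Choose $u_1,\dots,u_m\in P^j$ whose images form a basis of the image of $P^j$, and extend this to a basis of the whole space. Let $\lambda_l(x)\in\{0,\dots,p-1\}$ be the coefficient of $\bar u_l$ in $\lambda(x)$. As a function into $\mathbb F_p$ it has degree at most 1. Define
$$w(x)=u_1^{\lambda_1(x)}\cdots u_m^{\lambda_m(x)},\qquad F_j(x)=\chi(w(x))+F_{j+1}\big(w(x)^{-1}x\big).$$

For $u\in P^j$, the element $v=w(ux)^{-1}u\,w(x)$ has $\bar v=0$, so it lies in $P^{j+1}$. Consequently
$$F_j(ux)=\chi(w(ux))+\chi(v)+F_{j+1}\big(w(x)^{-1}x\big)=\chi(u)+F_j(x).$$

We now bound the degree. The term $\chi(w(x))=\sum_l\chi(u_l)\lambda_l(x)$ has degree at most 1. In the group algebra $\mathbb F_p[B_i]$, expand
$$w(x)_i=\prod_l\Big(1+\big(u_{l,i}^{\lambda_l(x)}-1\big)\Big).$$
The augmentation ideal is nilpotent and has dimension less than $g!$, so any product of $g!$ of its elements vanishes. Each surviving term therefore depends on fewer than $g!$ of the values $\lambda_l(x)$.

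So each indicator $[w(x)_i=\gamma]$ has degree at most $(p-1)g!$. Each indicator $[(w(x)^{-1}x)_i=\gamma]$ then has degree at most $g\cdot g!$. This completes the induction.

By (3), the function $F_0-\chi$ on $K$ is constant on right cosets of $P$. Let $\gamma_1,\dots,\gamma_\ell$ represent these cosets. Right multiplication by $x\in K$ permutes them, so
$$\sum_{i=1}^{\ell}\big(F_0(\gamma_ix)-\chi(\gamma_i)-\chi(x)\big)$$
does not depend on $x$. Since $p\nmid\ell$, we get $\chi(x)=\ell^{-1}\sum_iF_0(\gamma_ix)+\text{const}$. This has degree at most $D(g)$. □

**Lemma 10.** *Let $|A|\le g$, and let $X\subseteq A^N$ be preserved by $f:A^3\to A$. Let $\Phi:X\to\mathbb F_p$ be nonconstant and satisfy $\Phi(f(x,y,z))=\Phi(x)-\Phi(y)+\Phi(z)$. Then $p\le g$, and $\Phi$ is the restriction of a polynomial of degree at most $D(g)$.*

**Proof:** Fix $y\in X$. For $z\in X$, let $\sigma_z$ be the coordinatewise map $x\mapsto f(x,y,z)$ on $A^N$. Let $L$ be the monoid generated by these maps. Each $\sigma\in L$ maps $X$ into $X$ and adds a constant $\chi(\sigma)$ to $\Phi$. The map $\chi$ is a homomorphism, and $\chi(\sigma_z)=\Phi(z)-\Phi(y)$.

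Choose an idempotent $\varepsilon\in L$ whose image in $A^N$ is as small as possible. Then $\chi(\varepsilon)=0$. Each element of $K=\varepsilon L\varepsilon$ has an idempotent power, whose image must be the whole image of $\varepsilon$. So $K$ acts faithfully on that image by coordinatewise permutations. We may therefore regard $K$ as a subgroup of $\mathrm{Sym}(g)^N$.

Now $\Phi(z)=\Phi(y)+\chi(\varepsilon\sigma_z\varepsilon)$, and the $i$th coordinate of $\varepsilon\sigma_z\varepsilon$ depends only on $z_i$. Apply Lemma 9. □

#### 3.1.4. Elimination of quantifiers

**Theorem 11.** *Let $H$ be Ramsey. Then $\mathcal F$ has finite width if and only if, for some $d$, every relation in $\mathcal R$ is defined by a $d$-system.*

**Proof:** Suppose that such a $d$ exists, and take $k>rd$ blocks. Each bit of $\delta(a[U])$ depends on at most $r$ blocks. So every polynomial $q$ of degree at most $d$ satisfies
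$$\sum_{U\subseteq[k]}(-1)^{|U|}q(\delta(a[U]))=0.$$
A congruence that holds for all $U\ne\emptyset$ then holds for $U=\emptyset$. Hence there is no $k$-clause.

Conversely, suppose that the width is less than $k$. By Lemma 7 there is a quasi $k$-edge polymorphism. Given $R\in\mathcal R$ and $t\notin R$, we must find a congruence that holds on $R$ and fails at $t$, with degree and modulus bounded in terms of $H$ and $k$.

We may assume $R\ne\emptyset$. Project onto a minimal set $I$ with $t|I\notin R|I$. This lets us assume that $t$ is critical. The indicator of an orbit of tuples of bounded length is a polynomial of bounded degree in the diagram. So if $t$ has length less than $2k-1$, we use the indicator of its orbit, modulo 2.

Otherwise write $t=(c,z^*)$, and take $G,Z,M,h,f$ from Lemma 8. Take $f'$ from Lemma 4(b). Since $Z$ and $h$ are $G$-invariant, $f'$ also preserves $Z$ and satisfies Lemma 8(i).

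Let $A$ be the set of $G$-orbits of $r$-tuples. Its size is at most the number $g$ of orbits of $\mathrm{Aut}(H)$ on $(k-1+r)$-tuples. Let $\tau(z)\in A^N$ list the $G$-orbits of all $r$-tuples of entries of $z$, repetitions allowed. This list determines $\delta(c,z)$, hence the $G$-orbit of $z$, and hence $h(z)$. Moreover, $f'$ induces an operation on $A$ such that
$$\tau(f'(x,y,z))=f'(\tau x,\tau y,\tau z).$$

Let $C$ be the cyclic group generated by $h(z^*)$, and let $p$ be a prime dividing $|C|$. Let $\psi:C\to\mathbb F_p$ be the homomorphism that sends $h(z^*)$ to 1. Apply Lemma 10 to $X=\tau(h^{-1}(C))$ and $\Phi(\tau z)=\psi(h(z))$. We obtain $p\le g$ and a polynomial of degree at most $D(g)$. It equals 1 at $\tau(z^*)$, and it vanishes at $\tau(z)$ whenever $(c,z)\in R$.

It remains to remove the parameters. Write a general tuple as $(x,z)$, with $x$ of length $k-1$. Each variable of our polynomial says that some $r$-tuple $z'$ of entries of $z$ lies in the $G$-orbit of some tuple $b$. Replace it by the indicator of $\delta(x,z')=\delta(c,b)$. Multiply the result by the indicator of $\delta(x)=\delta(c)$.

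This gives a polynomial of bounded degree in $\delta(x,z)$ that equals 1 at $t$. A tuple of $R$ either makes the last factor zero or lies in the orbit of some $(c,z)\in R$. In both cases the polynomial vanishes modulo $p$. □

### 3.2. Classes of finite width are polynomially learnable

We use the closure algorithm (see Helmbold, Sloan, & Warmuth, 1992), together with a search for the degree.

**Theorem 12.** *One algorithm learns, from equivalence queries and in time polynomial in $n$, every class of finite width over every finitely homogeneous Ramsey structure.*

**Proof:** The algorithm keeps an integer $d$, initially 2, and a list of positive examples, initially empty. Represent an example by the vector of values of all multilinear monomials of degree at most $d$ in its diagram, including the constant 1.

The hypothesis accepts an example if, for every prime $p\le d$, its vector lies in the $\mathbb F_p$-span of the stored vectors. This is the strongest $d$-system satisfied by the stored examples. It is evaluated by Gaussian elimination. A positive counterexample is added to the list, and a negative one increases $d$ by one.

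Let $d_0\ge2$ be given by Theorem 11. When $d=d_0$ the hypothesis implies the target, so $d$ never exceeds $d_0$. For fixed $d$, each positive counterexample increases the dimension of one of at most $d$ spaces, and each of these has dimension $O(n^{rd})$. So the number of queries and the running time are polynomial in $n$. □

For the exact query complexity we adapt the signatures of Bulatov & Dalmau (2006) and Berman et al. (2010). The Ramsey property is not needed here.

**Theorem 13.** *If there is a $k$-clause, then $\Omega(n^k)$ equivalence queries are necessary. If the width $\kappa$ is finite and running time is ignored, then $O(n^\kappa)$ queries suffice.*

**Proof:** Let $Q$ be a $k$-clause. For each block $i$ take disjoint tuples of variables $y_{i,1},\dots,y_{i,m}$, with $m=\Theta(n)$. For $j\in[m]^k$, let $t_j$ give each $y_{i,j_i}$ the value $a_i^0$, and every other $y_{i,l}$ the value $a_i^1$.

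Among these examples, $Q(y_{1,j_1},\dots,y_{k,j_k})$ rejects only $t_j$. So conjunctions of these formulas shatter a set of $m^k$ examples. This forces $\Omega(m^k)$ queries (Littlestone, 1988).

For the upper bound put $k=\kappa+1$. The *signature* of an $n$-ary $R\in\mathcal R$ is the set of triples $(i,J,O)$ such that:

- $i\in[n]$, $J\subseteq[i-1]$ and $|J|\le k-2$;
- $O$ is the orbit of $(u|J,u_i,u_i')$ for some $u,u'\in R$ that agree on $[i-1]$.

There are $O(n^\kappa)$ possible triples. We claim that relations $R'\subseteq R$ in $\mathcal R$ with the same signature are equal.

Suppose that $t\in R\setminus R'$. The common signature is nonempty, so $R'$ is nonempty. Let $i$ be least with $t|[i]\notin R'|[i]$, and let $v\in R'$ agree with $t$ on $[i-1]$. Choose a minimal $I\subseteq[i-1]$ with $t|(I\cup\{i\})\notin R'|(I\cup\{i\})$. Choose $J\subseteq I$ of size $\min(|I|,k-2)$.

The pair $v,t$ contributes a triple to the signature of $R$. After applying an automorphism, we get $u,u'\in R'$ that agree on $[i-1]$ and satisfy $u|J=t|J$, $u_i=v_i$ and $u'_i=t_i$. If $J=I$, then $u'$ contradicts the choice of $I$.

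Otherwise apply the edge rule to $R'|(I\cup\{i\})$, with the blocks $\{i\}$, $I\setminus J$ and the single coordinates of $J$. Take $a[\emptyset]$ to be the projection of $t$. The tuples $u,v,u'$ supply $a[\{1,2\}]$, $a[\{1\}]$ and $a[\{2\}]$. The minimality of $I$ supplies the other premises. The conclusion contradicts the choice of $I$, which proves the claim.

Now start with the empty hypothesis, and afterwards always submit the least relation in $\mathcal R$ that contains the positive examples seen. Every counterexample is positive and enlarges the signature. □

### 3.3. Juntas are reducible to classes of infinite width

**Theorem 14.** *If $\mathcal F$ has infinite width and is polynomially predictable, then the junta assumption is false.*

**Proof:** Fix $k$, and let $\varphi\in\mathcal F$ define a $k$-clause. For each $i\in[k]$ and each literal $\ell$ over $N$ boolean variables, introduce a tuple of variables $y_{i,\ell}$ for block $i$. There are $n=O(N)$ variables in total.

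Map $b\in\{0,1\}^N$ to the example in which $y_{i,\ell}=a_i^{\ell(b)}$. Its entries lie in a fixed finite subset of $H$, so its diagram is computed by $O(N^r)$ table look-ups. On this example, $\varphi(y_{1,\ell_1},\dots,y_{k,\ell_k})$ holds exactly when $b$ satisfies $\ell_1\vee\dots\vee\ell_k$.

A $k$-junta is a conjunction of at most $2^k$ such disjunctions, so it corresponds to a formula of size $O(N)$. Running the predictor on the translated examples takes time $O((N/\epsilon)^c)$. The hidden constant depends on $k$, but $c$ depends only on $r$ and the predictor. □

Theorem 6 follows from Lemma 7 and Theorems 11–14.

If a $k$-clause and the diagram of its tuples can be constructed in time $2^{O(k)}$, the same reduction handles $O(\log N)$-juntas in polynomial time. Vardi (2026) derives their hardness from subexponential hardness of learning with errors. This applies to the second basis of Example 1 and to the basis of Proposition 15 below.

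### 3.4. Two limits of the classification

**Proposition 15.** *There is a binary relation $R$ over a finitely homogeneous Ramsey structure such that $\exists$-Formula$(\{R\})$ has infinite width but is polynomially learnable from equivalence and membership queries.*

**Proof:** Let $H$ consist of the closed subintervals of $[0,1]$ with rational endpoints. Its relations compare endpoints with each other and with 0 and 1. This structure is homogeneous. It is Ramsey because its automorphism group is topologically isomorphic to $\mathrm{Aut}(\mathbb Q,<)$.

Call an interval a *point* if it is degenerate, and *proper* otherwise. Let $R(x,y)$ say that $x$ is a point, $y$ is proper, and $x$ lies outside $y$. The formula $\exists x\bigwedge_{i\le k}R(x,y_i)$ gives a $k$-clause: take $a_i^0=[\frac{i-1}k,\frac ik]$, and let $a_i^1$ be its middle third.

Call the conditions $x_i=x_j$, $R(x_i,x_j)$, "$x_i$ is a point" and "$x_i$ is proper" *simple*. A quantified proper interval can always avoid finitely many points. So a satisfiable target is equivalent to a conjunction of simple conditions and at most $s$ conditions of the form "the proper intervals indexed by $I_j$ do not cover $[0,1]$".

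The learner first submits the empty hypothesis to obtain a positive example. It maintains the set $\Sigma$ of simple conditions true in all positive counterexamples received. This set contains the simple conditions of the target. The learner restarts whenever $\Sigma$ shrinks, which happens $O(n^2)$ times.

Fix $\Sigma$, identify the variables that it makes equal, and let $V$ be the set of variables that it makes proper. For each variable $x$ that it makes a point, let $I_x=\{y:R(x,y)\in\Sigma\}$. Let $\mathcal I$ consist of the unknown sets $I_j$ and the known sets $I_x$. An example satisfying $\Sigma$ is negative exactly when some member of $\mathcal I$ covers $[0,1]$.

We can test whether a nonempty $W\subseteq V$ is contained in a member of $\mathcal I$. If $W\subseteq I_x$ for some $x$, the answer is yes. Otherwise build an example as follows.

- Cut $[0,1]$ into $|W|$ equal intervals and assign them to $W$.
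- Assign $[0,1/(3|W|)]$ to the rest of $V$.
- Put each point variable $x$ at the midpoint of an interval assigned to $W\setminus I_x$.

This example satisfies $\Sigma$, and a subset of $V$ covers $[0,1]$ exactly when it contains $W$. So one membership query decides the test.

The hypothesis says that $\Sigma$ holds and that no member of $\mathcal I$ found so far covers $[0,1]$. A positive counterexample must violate $\Sigma$, and so causes a restart.

Given a negative counterexample $t$, go through $V$. Shrink each interval to a very short proper subinterval, and keep the change if the example stays negative. Choose the lengths so that their sum is less than every gap between distinct endpoints of $t$, counting 0 and 1 as endpoints.

At the end some $I\in\mathcal I$ still covers. It contains the set $W$ of unshrunk variables, since any variable outside $I$ would have been shrunk. The short intervals cannot fill a gap, so $W$ covers in $t$.

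Use the test to extend $W$ greedily to a maximal member of $\mathcal I$. This member covers in $t$, so it is new. Hence there are at most $s+n$ negative counterexamples between restarts. □

The last construction is based on the cycle-parity structure of Cherlin & Lachlan (1986).

**Proposition 16.** *There is a ternary relation $R$ over a finitely homogeneous structure such that $\exists$-Formula$(\{R\})$ has width 1 and is not polynomially predictable.*

**Proof:** Consider finite directed multigraphs without isolated vertices, with the following data. Each edge $x$ has a *label* in $\mathbb F_2$ and a *sign* $\sigma(x)\in\mathbb F_2$. Some pairs of distinct edges are *links*. Each link $L$ carries a function $\pi_L$ from the vertices to $\mathbb F_2$.

Cycles are taken in the underlying undirected multigraph. Fix a function $F$ from isomorphism types of labelled oriented cycles to $\mathbb F_2$ that sends each loop to its label. We require that a set of edges containing no link has at most one cycle $C$, and that the signs on $C$ sum to $F(C)$.

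*Switching* by a function $\gamma$ on the vertices adds $\gamma$ to each $\pi_L$ and adds $\gamma(\mathrm{tail}\,x)+\gamma(\mathrm{head}\,x)$ to each $\sigma(x)$. On the set of edges, form the relational structure that records labels, links, coincidences of endpoints, and the bits
$$\sigma(x)+\pi_L(\mathrm{tail}\,x)+\pi_L(\mathrm{head}\,x),\qquad \pi_L(v)+\pi_{L'}(v),$$
where $v$ is an endpoint of $x$. This signature is finite.

The relational structure is unchanged by switching, and it determines the data up to switching. If there is a link $L$, switch so that $\pi_L=0$ and read off the rest. If there is none, there is at most one cycle and its sum is prescribed.

These structures form a hereditary class with amalgamation. Switch one of two extensions so that their data agree on the common part, and glue them along that part. Link every new edge on one side to every new edge on the other, and fill in the missing values of the $\pi_L$ arbitrarily. Every set without a link lies in one side, so the requirement holds.

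Let $H$ be the Fraïssé limit. By compactness, signs and functions $\pi_L$ can be chosen on all of $H$. Every combination of tail, head and sign occurs. Indeed, a finite substructure containing the two vertices and a link can be extended by such an edge, linked to all others and with label equal to its sign.

Let $R(x,y,z)$ say that $x,y$ form a directed walk from the tail of $z$ to its head, and that $\sigma(z)=\sigma(x)+\sigma(y)$. This is invariant under switching, so it is a relation of $H$.

Choose an operation $m_0$ on vertices with $m_0(u,v,v)=m_0(v,v,u)=u$. Let $m(x,y,z)$ be an edge whose endpoints are obtained by applying $m_0$ and whose sign is $\sigma(x)+\sigma(y)+\sigma(z)$. Take $x$ when $y=z$, and $z$ when $x=y$. Then $m$ preserves $R$, and $m(x_1,x_0,x_2)$ is a 2-edge operation. So the width is 1.

A formula with $O(n)$ atoms says that $x_2,\dots,x_n$ form a directed walk from the tail of $x_1$ to its head, and that all $n$ signs sum to zero. For $n\ge3$, consider the link-free cycles of this shape. Their $2^n$ labellings are pairwise non-isomorphic, and their diagrams do not depend on $F$. The formula accepts exactly those on which $F$ vanishes.

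Choose $F$ at random on these cycles, and use the uniform distribution on the labellings. A fixed polynomial-time predictor has expected error $\frac12-o(1)$. So it achieves error at most $\frac14$ with probability at most $\frac23+o(1)$ over $F$, independently for each $n$. Almost surely it fails for some $n$. There are only countably many predictors, so some $F$ defeats them all. □
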